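# DP-Retire: The Price of Many Private Labels under Noise and Data Contamination

Claude

*Autonomous unpublished manuscript*

## Abstract

A record with $m$ labels takes part in $m$ learning problems, and private learners usually pay for this with a factor $\sqrt m$ in sample size. We determine the necessary dependence on $m$ when labels are noisy and a fraction $\eta$ of the response vectors is corrupted. For every margin profile of the noise, we give an explicit rate, a differentially private learner that attains it for finite classes, and a lower bound that matches it up to logarithmic factors for thresholds. Under Tsybakov noise, the optimal exponent of $m$ takes every value in $[1/3,1/2]$. Privacy and contamination compound: any fixed $\eta>0$ raises every intermediate exponent to $1/2$. When labels are conditionally independent, as in low-rank logistic models, we show that this compounding can be avoided, even for adversarial outliers.

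## 1 Introduction

Medical records, documents and transactions often carry many labels at once. Let $(x,y)\sim P$, where $y\in\{\pm1\}^m$, and let $h_j^*$ be the Bayes classifier for label $j$. The aim is to find classifiers with small excess risk

$$\mathcal R_j(h)=P\{h(x)\ne y_j\}-P\{h_j^*(x)\ne y_j\},\qquad j=1,\dots,m.\tag{1}$$

The average of these risks is the excess Hamming loss. Without privacy, the required sample size grows at most logarithmically with $m$, even if some records are corrupted.

Privacy changes this. DP-RoLL (Anonymous, 2027) combines a rank constraint, row-wise outlier adjustments and noisy gradients. It is motivated by two claims: structure makes privacy cheaper, and outliers make it more expensive. Yet in its synthetic multi-label experiments, with $p$ predictors, the noise added to each gradient entry is proportional to $\sqrt{pm}$. This is the dependence on $m$ that composing $m$ separate learners would give. Its error bound also has separate terms for privacy and contamination, so it does not say whether the two interact.

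Bun et al. (2016) proved that about $\sqrt m$ records are necessary for private agnostic learning, and about $m^{1/3}$ for noiseless thresholds. Their general upper bounds grow as $\sqrt m$. These results leave open the cost for the noise models used in statistics and the effect of outliers.

We answer both questions with one formula. Let $v_j(x)=h_j^*(x)\,\mathbb E[y_j\mid x]\ge0$ be the margin of label $j$. A nondecreasing function $\varphi:(0,1]\to[0,1/2]$ is a *margin profile* of $P$ if

$$P\{v_j(x)<\varphi(t)\}\le t\quad\text{for all }j\text{ and }t.\tag{2}$$

For a contamination rate $\eta$, define

$$\Psi(m,\eta)=\sqrt m\ \wedge\ \inf_{t:\ \varphi(t)\ge\eta}\left\{\frac{\sqrt{mt}}{\varphi(t)}+\frac1{t\,\varphi(t)^2}\right\}.\tag{3}$$

Our *contributions* are the following.

1. We give a private learner, DP-Retire, whose sample size is $\Psi(m,4\eta)$ times a factor polylogarithmic in $m$. The labels may depend on each other arbitrarily.
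2. We prove a lower bound of order $\Psi(m,\eta)/\log m$ for every profile. It holds for thresholds on one feature, so low rank alone cannot remove it.
3. For conditionally independent labels, we attain $\Psi(m,0)$ under adversarial contamination. An unknown shared representation adds a term that does not depend on $m$.

**Notations.** We write $[n]=\{1,\dots,n\}$, $a\wedge b=\min(a,b)$ and $a_+=\max(a,0)$, with $1/0=\inf\emptyset=\infty$. The letters $c,C$ denote positive absolute constants that may change from line to line. Throughout, $m\ge2$, $n\ge1$, $\epsilon\in(0,1]$ and $\alpha,\delta\in(0,1/2]$.

## 2 Related Work

**Private Learning with Many Labels.** The closest earlier work is Bun et al. (2016). Their generic learner sanitizes the covariates once and then composes over labels. Their threshold lower bound uses the code of Boneh & Shaw (1998). Dziedzic et al. (2022) study private voting for multi-label prediction. Condition (2) includes the noise conditions of Mammen & Tsybakov (1999) and Massart & Nédélec (2006).

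**Charging Privacy to Individual Records.** Removing a record after it has influenced an output is an idea of Gupta et al. (2010), Kaplan et al. (2021) and Cohen & Lyu (2023). Our accounting is a form of the last paper's target charging, with the disagreement set of two random classifiers as the target. Our calibration step is private multiplicative weights (Hardt & Rothblum, 2010) with the doubling rule of Brönnimann & Goodrich (1995). Ghazi et al. (2025) also combine multiplicative weights with a shrinking active set, for query release. We control adaptivity through privacy (Dwork et al., 2015a), using a conditional-odds argument similar to that of Steinke et al. (2023). Our lower bound joins the tracing statistic of Dwork et al. (2015b) to the inequality of Efron & Stein (1981).

**Robustness and Privacy.** Hopkins et al. (2023) and Asi et al. (2023) convert robust estimators into private ones, and in several basic problems the two costs simply add. We exhibit a problem in which they do not. Contamination of responses at clean covariates is studied for regression by Diakonikolas et al. (2026). Our outlier filter combines subsampling (Kasiviswanathan et al., 2011) with the exponential mechanism (McSherry & Talwar, 2007).

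Appendix A summarizes the comparison.

## 3 DP-Retire Framework

Let $\mathcal X$ be a finite domain and $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ a class containing $h_1^*,\dots,h_m^*$. The distribution $P$ is unknown and has a known profile $\varphi$. We consider two kinds of contamination.

- *Response contamination.* The records are i.i.d. from a law $Q$ with the same covariate marginal as $P$, and $\mathrm{TV}(Q(\cdot\mid x),P(\cdot\mid x))\le\eta$ for every $x$.
- *Adversarial contamination.* An adversary inspects an i.i.d. sample from $P$ and replaces at most $\eta n$ records.

A dataset has $n$ slots, each holding a record or a blank. Blanks are ignored in all counts. Two datasets are adjacent if they differ in one slot. The algorithm receives a public nominal size $s\le n$.

Choose a pair $(t,b)$ that is either $(1,1)$ or $(t,\varphi(t))$ with $\varphi(t)\ge4\eta$, such that

$$\sqrt{mt}/b+1/(tb^2)\le2\Psi(m,4\eta).$$

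Such a pair exists by (3). For a large constant $C_0$ and a small constant $c_0$, set

$$\Lambda=C_0\log\frac{nm|\mathcal H||\mathcal X|}{\alpha\delta},\quad \lambda=\frac\Lambda\alpha,\quad \beta=\frac{\Lambda}{\alpha stb},\quad \gamma=\frac{c_0\epsilon}{\Lambda},\quad K=\Big(\frac{\lambda\beta}{\gamma}\Big)^2.\tag{4}$$

For a sufficiently large constant $C_1$, we require

$$s\ \ge\ C_1\Lambda^5\alpha^{-4}\epsilon^{-1}\,\Psi(m,4\eta).\tag{5}$$

The algorithm keeps an active region $A\subseteq\mathcal X$ and a probability measure $\mu$ on $A$, with $\mu=0$ if $A$ is empty. Initially $A=\mathcal X$ and $\mu$ is uniform. Define

$$S(h,h')=\{x\in A:h(x)\ne h'(x)\},\qquad e_{j,A}(h)=\#\{i:x_i\in A,\ h(x_i)\ne y_{ij}\}.$$

Write $e_j=e_{j,\mathcal X}$ and $\nu(S)=\#\{i:x_i\in S\}/s$. One sparse vector mechanism (Appendix B.1) is used for the whole run, with budget $\epsilon/2$ and cutoff $J=\lceil\Lambda/\alpha\rceil$.

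**DP-Retire** performs $T=\lceil m\Lambda\rceil$ rounds of four steps.

1. *Calibrate.* Scan the sets $S=S(h,h')$ with $\mu(S)\le\alpha$, asking the sparse vector mechanism whether $s\nu(S)\ge5\alpha s$. After a positive answer, double $\mu$ on $S$, renormalize, and restart the scan. Stop after a full scan of negative answers. Once the cutoff is reached, skip all further calibration.
2. *Sample.* Draw $j$ uniformly from $[m]$. Draw $h_0,h_1,h_2$ independently from $\pi(h)\propto\exp\{-\beta e_{j,A}(h)\}$.
3. *Release.* Publish $g$ drawn from $\Pi_{h_0}(g)\propto\exp\{-\lambda\mu(S(g,h_0))\}$.
4. *Retire.* With probability $a(h_1,h_2)=K\mu(S(h_1,h_2))^2$, publish $(h_1,h_2)$, remove $S(h_1,h_2)$ from $A$, and condition $\mu$ on the new $A$. Otherwise publish "none".

The output $\hat h_j$ is the last classifier released for label $j$, or a fixed member of $\mathcal H$ if $j$ was never drawn.

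**Remark 1 (Retirement versus Composition).** A record affects a release only through pairs of plausible classifiers that disagree on it. Step 4 retires the record with a probability that dominates its squared influence. It can be retired only once, so its total privacy loss does not grow with $T$. The noise assumptions are needed only to show that few records are retired.

**Shared representations and adversarial outliers.** Now let raw covariates $u$ lie in any space, and let $\Theta$ be a finite family of maps into $\mathcal X$. Suppose the Bayes classifiers are $h_j^*\circ\theta^*$ for one unknown $\theta^*\in\Theta$, with margins and risks defined in terms of $u$. A low-rank model corresponds to $\theta(u)=U^\top u$.

Set $\rho=\epsilon/40$ and $s=\rho n$. Let $\mathcal M$ be DP-Retire with nominal size $s$, privacy parameters $(1,\delta)$, and $(t,b)$ chosen for $\eta=0$.

On a dataset $D$, call $h$ a *near-minimizer* for label $j$ if its error count is within $\Lambda/\beta=\alpha stb$ of the minimum over $\mathcal H$. Let $s\,w_j(D)$ be the largest number of records on which two near-minimizers disagree. Put

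$$W(D)=\frac1m\sum_jw_j(D)^3,\qquad W_0=10^6\Big(t^3+\frac1{mb^2}\Big).$$

For $R\subseteq[n]$, obtain $D_{\theta,R}$ by applying $\theta$ to the records in $R$ and blanking the rest. Call $R$ *$\theta$-admissible* if $|R|\le2s$ and $W(D_{\theta,R'})\le W_0$ for every $R'\subseteq R$. The empty set is admissible, and subsets of admissible sets are admissible.

Let $e_j^R$ count errors on the records in $R$, and let $e_j$ count errors on all records. Define

$$\begin{aligned}\mathrm{gap}(\theta)&=\max_j\Big\{\min_he_j(h\circ\theta)-\min_{h,\theta'}e_j(h\circ\theta')\Big\},\\ F(\theta,R)&=\rho\,\mathrm{gap}(\theta)+\max_{j,h}\big|e_j^R(h\circ\theta)-\rho\,e_j(h\circ\theta)\big|+\big||R|-s\big|.\end{aligned}$$

**Filtered DP-Retire** draws $(\theta,R)$ with probability proportional to

$$\rho^{|R|}(1-\rho)^{n-|R|}\,e^{-F(\theta,R)}\,\mathbb I\{R\text{ is }\theta\text{-admissible}\}.\tag{6}$$

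It releases $\hat\theta=\theta$ and $\mathcal M(D_{\theta,R})$. The set $R$ is not released.

## 4 Theoretical Analysis

We first establish privacy, then bound the error, and finally show that the dependence on $m$ cannot be improved. Proofs are in Appendix B.

### 4.1 Differential Privacy Guarantees

Privacy holds on every dataset and uses no assumption on the noise.

**Theorem 2.** *Under (5), DP-Retire is $(\epsilon,\delta)$-differentially private. If $\mathcal M$ satisfies (5) with its own parameters, then Filtered DP-Retire is $(\epsilon,\delta)$-differentially private.*

### 4.2 Non-asymptotic Error Analysis

**Theorem 3.** *Let $P$ have profile $\varphi$, with arbitrary dependence among labels, and let the data have response contamination $\eta$. If*

$$n\ge C_1\Lambda^5\alpha^{-4}\epsilon^{-1}\,\Psi(m,4\eta),$$

*then DP-Retire with $s=n$ satisfies*

$$\mathbb E\max_j\mathcal R_j(\hat h_j)\le C\alpha+2\eta.$$

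*The number of arithmetic and sampling operations is polynomial in $n,m,|\mathcal H|$ and $|\mathcal X|$.*

The formula for $\Psi$ has an informal reading. Localizing a decision boundary to a region of mass $t$ takes about $1/(t\varphi(t)^2)$ records. After localization, a typical record affects about $mt$ labels, each by about $1/(n\varphi(t))$. The constraint $\varphi(t)\ge\eta$ prevents contamination from erasing the margin at that scale.

With conditionally independent labels, the constraint can be dropped.

**Theorem 4.** *Suppose that $P$ has profile $\varphi$, that its Bayes classifiers are $h_j^*\circ\theta^*$, and that its labels are independent given $u$. Let the data have adversarial contamination $\eta$. If*

$$n\ge\frac C\epsilon\Big\{\Lambda^5\alpha^{-4}\,\Psi(m,0)+\alpha^{-2}\log|\Theta|\Big\},$$

*then Filtered DP-Retire satisfies $\mathbb E\max_j\mathcal R_j(\hat h_j\circ\hat\theta)\le C(\alpha+\eta)$. It does not need to know $\eta$.*

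### 4.3 Matching Lower Bound

**Theorem 5.** *Fix any profile $\varphi$ and any $\eta\in[0,1]$. Let $\mathcal H$ be the thresholds on $\mathcal X=[m]$, and let $\delta\le m^{-1/2}$. Suppose that a $(1,\delta)$-differentially private learner, which may output arbitrary classifiers, satisfies*

$$\mathbb E\,\frac1m\sum_j\mathcal R_j(\hat h_j)\le\frac1{128}$$

*for every $P$ with profile $\varphi$ and Bayes classifiers in $\mathcal H$, under every response contamination $\eta$. Then*

$$n\ge c\,\Psi(m,\eta)/\log m.$$

*For $\eta=0$, this holds even if the labels are promised to be conditionally independent.*

## 5 Consequences for Common Noise Models

### 5.1 Tsybakov Noise

Take $\varphi(t)=t^\kappa/2$ for a fixed $\kappa\ge0$. The case $\kappa=0$ is Massart noise.

**Corollary 6.** *Fix $\epsilon$, target excess risk $1/128$, and an inverse-polynomial $\delta\le m^{-1/2}$. Let $\eta$ be at most a small absolute constant. Up to powers of $\log m$ and constants depending on $\kappa$, the optimal sample size for thresholds is as follows.*

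| Noise | Arbitrary dependence, response contamination | Independent labels, adversarial contamination |
|---|---|---|
| $\kappa=0$ | $m^{1/3}$ | $m^{1/3}$ |
| $0<\kappa<1/2$ | $m^{\frac{1+2\kappa}{3+2\kappa}}+\sqrt m\,\eta^{\frac{1-2\kappa}{2\kappa}}$ | $m^{\frac{1+2\kappa}{3+2\kappa}}$ |
| $\kappa\ge1/2$ | $\sqrt m$ | $\sqrt m$ |

*The upper bounds hold for every finite class, with an additional factor polynomial in $\log(|\mathcal H||\mathcal X|)$.*

*Proof.* The expression in braces in (3) is $2\sqrt m\,t^{1/2-\kappa}+4t^{-1-2\kappa}$. For $\kappa\ge1/2$ it exceeds $\sqrt m$. For $\kappa<1/2$ its terms balance at $t=m^{-1/(3+2\kappa)}$. For $\kappa>0$ the constraint is $t\ge(2\eta)^{1/\kappa}$. Apply Theorems 3–5. $\square$

For example, take $\kappa=1/4$ and a small fixed $\eta>0$. Robustness alone needs $O(\log m)$ records, and privacy alone needs about $m^{3/7}$. Together they need about $m^{1/2}$ if the labels may be dependent, but only about $m^{3/7}$ if they are conditionally independent.

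### 5.2 Low-Rank Logistic Models

**Corollary 7.** *Let $u\in\{-M,\dots,M\}^p$. Suppose the labels are conditionally independent with logits $B^\top u+z$, where $B=UV^\top$, $U\in\{-M,\dots,M\}^{p\times r}$, and $V,z$ are real. Suppose each logit has absolute value below $2$ with probability at most $t_0$. For fixed $\alpha$, expected maximal excess risk $C(\alpha+\eta)$ is privately attainable under adversarial contamination with*

$$n=\tilde O\Big(\epsilon^{-1}\big\{pr+\mathrm{poly}(r)\,(m^{1/3}+\sqrt{mt_0})\big\}\Big),$$

*where $\tilde O$ hides powers of $\log(mpM/(\epsilon\delta))$.*

*Proof.* Take $\mathcal X=\{-pM^2,\dots,pM^2\}^r$ and let $\mathcal H$ be its affine threshold functions. Then $\log|\Theta|\le pr\log(2M+1)$, and Sauer's lemma gives $\log|\mathcal H|=O(r^2\log(2pM))$. The margin is $\tanh(|\mathrm{logit}|/2)$, so $\varphi(t)=\frac12\mathbb I\{t\ge t_0\}$ is a profile. Use $t=\max(t_0,m^{-1/3})$ in (3) and apply Theorem 4. $\square$

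The square root therefore applies only to $mt_0$, which bounds the expected number of ambiguous labels per record.

## 6 Conclusion

The margin profile determines how the price of privacy grows with the number of labels. Dependence among labels determines whether contamination can raise that price.

The results have limits. We have not optimized the dependence on $\Lambda$, $\alpha$ or $\epsilon$. DP-Retire enumerates the class and the domain, and the filter takes exponential time. Our lower bound is for the class of distributions with a given profile, not for the exact logistic link. Adversarial contamination with dependent labels remains open.

## A Comparison with Representative Related Work

The table shows the dependence on $m$ at fixed accuracy and privacy, up to logarithms. Upper bounds are for general finite classes, and lower bounds are for thresholds.

| Work | Labels | Contamination | Upper | Lower |
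|---|---|---|---|---|
| Bun et al. (2016) | noiseless | none | $\sqrt m$ | $m^{1/3}$ |
| Bun et al. (2016) | agnostic | none | $\sqrt m$ | $\sqrt m$ |
| Theorems 3 and 5 | any profile | responses | $\Psi(m,4\eta)$ | $\Psi(m,\eta)$ |
| Theorems 4 and 5 | any profile, independent | adversarial | $\Psi(m,0)$ | $\Psi(m,0)$ |

## B Technical Details

### B.1 Preliminaries

A mechanism is $(\epsilon,\delta)$-differentially private if $\mathbb P_D(E)\le e^\epsilon\mathbb P_{D'}(E)+\delta$ for all adjacent $D,D'$ and all output events $E$. It suffices that the log-likelihood ratio of $D$ to $D'$ is at most $\epsilon$ with $\mathbb P_D$-probability at least $1-\delta$.

Besides Chernoff and Bernstein bounds, we use three standard results.

- **Sparse vector** (Dwork & Roth, 2014, Section 3.6). Add fresh Laplace noise of scale $8J/\epsilon$ to each count and compare it with the threshold plus Laplace noise of scale $4J/\epsilon$. Redraw the threshold noise after each positive answer, and stop after $J$ of them. For any fixed queries, the probability of any answer sequence changes by a factor of at most $e^{\epsilon/2}$ between adjacent datasets.
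- **Hoeffding's lemma.** If $\sigma\in[-1,1]$, then $\mathbb Ee^{z(\mathbb E\sigma-\sigma)}\le e^{z^2/2}$.
- **Efron–Stein.** For a function of independent coordinates, $\operatorname{Var}f\le\sum_i\mathbb E\operatorname{Var}_if$, where $\operatorname{Var}_i$ is the variance over coordinate $i$.

By the choice of $(t,b)$, condition (5) with $C_1$ large implies

$$stb^2\ge\frac{C_1\Lambda^5}{2\alpha^4\epsilon},\qquad K\le\frac{\alpha^4}{\Lambda^4}\Big(b^2\wedge\frac1{mt^3}\Big),\qquad \beta\le\frac{2b}{C_1\Lambda}.\tag{B.1}$$

In particular, $K\le1/2$ and $\beta\le\gamma\le1/4$.

Put $\xi=e^{-\Lambda/2}$. For $C_0$ large, $\xi\le\alpha/m$, and every union bound below over events of probability $O(e^{-\Lambda})$ has total probability at most $\xi$. We write $A_k$ for the active region at the start of round $k$, and $D_A$ for the records with covariates in $A$.

### B.2 Proof of Theorem 2

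**DP-Retire.** Let $D,D'$ be adjacent. Let $X_0$ be the set of at most two covariates that occur in the differing slot.

The transcript consists of the calibration answers, the indices $j$, and the outputs of steps 3 and 4. It determines $A$ and $\mu$ at every time. Its probability is the sparse vector probability of its answer sequence, multiplied by the conditional probabilities of the other steps. The first factor contributes at most $\epsilon/2$ to the log-likelihood ratio. Let $\mathcal L$ be the remaining contribution.

Call a round a *hit* if it removes a point of $X_0$ from $A$. Let $q_k$ be the probability under $D$ that round $k$ is a hit, given the transcript through the choice of $j$.

For step 3 or step 4, let $L$ be the conditional likelihood ratio of $D'$ to $D$. Lemma B.1 gives, conditionally and under $D$,

$$\mathbb EL=1,\qquad|\log L|\le4\gamma,\qquad\mathbb E(L-1)^2\le2500\gamma^2q_k.$$

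On this range, the second derivative of $L^{-1/\gamma}$ is at most $C/\gamma^2$. Taylor's theorem gives $\mathbb EL^{-1/\gamma}\le1+Cq_k$. The two steps are conditionally independent, so iterating over rounds gives

$$\mathbb E\exp\Big(\mathcal L/\gamma-C\sum_kq_k\Big)\le1.$$

If $H_k$ indicates a hit, the conditional mean of $2^{-H_k}$ is at most $e^{-q_k/2}$. There are at most two hits. Hence

$$\mathbb E\exp\Big(\tfrac12\sum_kq_k\Big)\le4.$$

Apply Markov's inequality to both displays. With probability at least $1-5e^{-\Lambda}$, we have $\sum_kq_k\le2\Lambda$ and $\mathcal L\le C\gamma\Lambda$. For $c_0$ small, this is at most $\epsilon/2$. Since $5e^{-\Lambda}\le\delta$, the first claim follows.

We record a sharper fact for later use. Suppose $D,D'$ differ only in one label vector. Then calibration contributes nothing to the ratio. Step 3 does not affect the state and can be omitted. Lemma B.1 lets us repeat the argument for step 4 with $\beta$ in place of $\gamma$. Since $C\beta\Lambda\le b/8$ by (B.1),

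$$(A_1,\dots,A_T)\text{ is }(b/8,\,5e^{-\Lambda})\text{-private with respect to one label vector.}\tag{B.2}$$

**Filtered DP-Retire.** Let $D,D'$ differ in slot $i$. For an output event $E$, let $N_D(E)$ be the sum over $(\theta,R)$ of the weight (6) times the conditional probability of $E$. Let $N_D^-(E)$ be the same sum restricted to $i\notin R$. Write $\Omega$ for the whole output space and $\rho'=\rho/(1-\rho)$.

If $R\cup\{i\}$ is admissible, then so is $R$. Their scores $F$ differ by at most $2$, and their inputs to $\mathcal M$ are adjacent. Therefore

$$\begin{aligned}N_D^-(E)\le N_D(E)&\le(1+e^3\rho')N_D^-(E)+e^2\rho'\delta\,N_D^-(\Omega),\\ N_D(\Omega)&\le(1+e^2\rho')N_D^-(\Omega).\end{aligned}$$

If $i\notin R$, changing slot $i$ affects neither admissibility nor the input to $\mathcal M$, and it changes $F$ by at most $3\rho$. Thus $N_D^-$ and $N_{D'}^-$ agree within a factor $e^{3\rho}$. Combining these bounds,

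$$\mathbb P_D(E)\le(1+e^3\rho')(1+e^2\rho')e^{6\rho}\,\mathbb P_{D'}(E)+e^2\rho'\delta.$$

For $\rho=\epsilon/40$, the right side is at most $e^\epsilon\mathbb P_{D'}(E)+\delta$. $\square$

### B.3 Proof of Theorem 3

We verify the hypothesis of Lemma B.2, namely $\mathbb EW(D_{A_k})\le W_0$ for every $k$. This is immediate if $(t,b)=(1,1)$, so assume $b=\varphi(t)\ge4\eta$. The difficulty is that $A_k$ depends on the labels.

By (2), (B.1) and a Chernoff bound, with probability at least $1-\xi$ every label has at most $2nt$ records with $v_j(x_i)<b$. Condition on covariates with this property.

Fix $j$ and set $\sigma_i=h_j^*(x_i)y_{ij}$. These signs are independent, and

$$\mathbb E\sigma_i\ge v_j(x_i)-2\eta\ge v_j(x_i)-b/2.$$

Let $\mathcal A=(A_1,\dots,A_T)$ and $\bar\sigma_i=\mathbb E[\sigma_i\mid\mathcal A,\sigma_1,\dots,\sigma_{i-1}]$.

**Conditioning on $\mathcal A$ changes the means little.** Fix $\sigma_1,\dots,\sigma_{i-1}$. If $\sigma_i$ is deterministic there is nothing to prove. Otherwise, let $P_\pm$ be the law of $\mathcal A$ given also $\sigma_i=\pm1$. The two conditionings differ only in the law of record $i$, so (B.2) applies to $P_+$ and $P_-$.

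Let $E$ be the set of values of $\mathcal A$ at which $P_->e^{b/4}P_+$. Then

$$P_-(E)\le e^{b/8}P_+(E)+5e^{-\Lambda}\le e^{-b/8}P_-(E)+5e^{-\Lambda}.$$

Hence $P_+(E)\le P_-(E)\le80e^{-\Lambda}/b$.

Outside $E$, conditioning on $\mathcal A$ lowers the log-odds of $\sigma_i=1$ by at most $b/4$. The mean of a sign is the hyperbolic tangent of half its log-odds, so it falls by at most $b/8$. Since $1/b\le\sqrt n$, a union bound shows that with probability at least $1-\xi$,

$$\bar\sigma_i\ge v_j(x_i)-5b/8\quad\text{for all }i,j.\tag{B.3}$$

**Near-minimizers are close to the truth.** Fix $k$, $j$ and $h$. The set $I=\{i:x_i\in A_k,\ h(x_i)\ne h_j^*(x_i)\}$ is determined by $\mathcal A$. Reveal $\mathcal A$ first and then the signs in order. Hoeffding's lemma with $z=b/4$ and Markov's inequality give, except with probability $e^{-\Lambda}$,

$$\sum_{i\in I}\sigma_i\ge\sum_{i\in I}(\bar\sigma_i-b/8)-4\Lambda/b.$$

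Take a union bound over $k,j,h$ and use (B.3). We obtain

$$e_{j,A_k}(h)-e_{j,A_k}(h_j^*)=\sum_{i\in I}\sigma_i\ge\frac b4|I|-2ntb-\frac{4\Lambda}b.$$

For a near-minimizer, the left side is at most $ntb$. Thus $|I|\le12nt+16\Lambda/b^2\le28nt$. By the triangle inequality, $w_j(D_{A_k})\le56t$ for all $j,k$ with probability at least $1-3\xi$. Consequently $\mathbb EW(D_{A_k})\le(56t)^3+3\xi\le W_0$.

**Population risk.** Lemma B.2 now bounds the expected maximal empirical excess risk by $C\alpha$. The expected maximum of $|e_j(h)/n-Q\{h(x)\ne y_j\}|$ over $j,h$ is at most $C\sqrt{\Lambda/n}\le C\alpha$. Passing from $Q$ to $P$ changes an excess risk by at most $2\eta$.

Finally, there are $T$ rounds and at most $T+J$ scans, each of polynomial cost. $\square$

### B.4 Proof of Theorem 4

Put $\zeta=\alpha+\eta$. We may assume $\zeta\le1/32$, since otherwise the claim is trivial. The assumption on $n$ gives (5) for $\mathcal M$, and also $\alpha^2s\ge C(\Lambda+\log|\Theta|)$.

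**A clean subsample is admissible.** Let $R_0$ contain each index independently with probability $\rho$, and consider the data before contamination. Except with probability $\xi$, we have $|R_0|\le2s$, and each label has at most $2st$ records in $R_0$ with margin below $b$. Condition on such an $R_0$ and its covariates.

Fix $R'\subseteq R_0$. Let $I_j(h)$ be the records of $R'$ on which $h\circ\theta^*$ and $h_j^*\circ\theta^*$ disagree, and put $\sigma_{ij}=h_j^*(\theta^*(u_i))y_{ij}$. Define

$$U_j=\max_h\ \frac b2\sum_{i\in I_j(h)}\Big(v_j(u_i)-\sigma_{ij}-\frac b4\Big).$$

Hoeffding's lemma gives $\mathbb Ee^{U_j}\le|\mathcal H|$. Hence $\mathbb Ee^{(U_j-\Lambda)_+}\le1+1/m$. The $U_j$ are independent, by conditional independence of the labels, so

$$\mathbb P\Big\{\sum_j(U_j-\Lambda)_+>3s\Big\}\le e^{1-3s}.$$

There are at most $4^s$ subsets $R'$. Thus, except with probability $\xi$, the sum is at most $3s$ for all of them.

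For a near-minimizer $h$ on $R'$, we have $\sum_{I_j(h)}\sigma_{ij}\le stb$ and $\sum_{I_j(h)}v_j(u_i)\ge b|I_j(h)|-2stb$. It follows that

$$|I_j(h)|\le4st+3U_j/b^2\le7st+3(U_j-\Lambda)_+/b^2.$$

Put $z_j=6(U_j-\Lambda)_+/(sb^2)$. Then $w_j\le(14t+z_j)\wedge2$, so $w_j^3\le4(14t)^3+16z_j$. Since $\sum_jz_j\le18/b^2$, we get $W(D_{\theta^*,R'})\le W_0$.

Thus $R_0$ is $\theta^*$-admissible for the clean data with probability at least $1-2\xi$.

**The normalizer is large.** Except with probability $5\xi$, the clean sample has two properties:

- The conditional probability that $R_0$ is admissible is at least $1/2$, by Markov's inequality.
- The empirical error rate of every $h\circ\theta$ on every label is within $\alpha$ of its population value.

Fix such a sample and any contamination of it, and let $O$ be the replaced indices. Observed error rates are within $\zeta$ of population values, so $\mathrm{gap}(\theta^*)\le2\zeta n$.

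Whenever $R_0$ is admissible for the clean data, $R_0\setminus O$ is admissible for the observed data. By Bernstein's inequality, with probability at least $3/4$ the size of $R_0\setminus O$ and all its error counts under $\theta^*$ are within $\alpha s$ of their means. In that case $F(\theta^*,R_0\setminus O)\le4\zeta s$.

The law of $R_0\setminus O$ is the law of $R_0$ conditioned to avoid $O$. The sum $Z$ of the weights (6) therefore satisfies

$$Z\ge\tfrac14(1-\rho)^{\eta n}e^{-4\zeta s}\ge\tfrac14e^{-6\zeta s}.$$

**Population risk.** The sampled pair has $F>8\zeta s$ with probability at most $|\Theta|e^{-8\zeta s}/Z\le\xi$. Otherwise $3s/4\le|R|\le2s$, and admissibility bounds $W$ by $W_0$ on every active region.

Lemma B.2 gives expected maximal empirical excess risk $C\alpha$ on $R$, relative to $\mathcal H\circ\theta$. Passing to all $n$ records costs at most $2F/s$. Comparing with all representations costs at most $\mathrm{gap}(\theta)/n\le F/s$. Passing to the population costs at most $2\zeta$. The total, including failure events, is at most $C\zeta$. $\square$

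### B.5 Proof of Theorem 5

Write $\Psi=\Psi(m,\eta)$. We may assume $\Psi\ge64$. Suppose that $n\le c\Psi/\log m$ for a small $c$. Put

$$G=4m/\Psi^2\ge4,\qquad N=8\big\lfloor\sqrt{G\Psi}/8\big\rfloor.$$

Then $N\le m$ and $N^2\le G\Psi\le4N^2$.

Let $t\in[2/N,1]$. If $\varphi(t)>\eta$, one of the two terms in (3) is at least $\Psi/2$. So either $\varphi(t)^2\le Gt$, or $\varphi(t)^2\le2/(t\Psi)\le Gt$. Hence

$$\varphi(t)\le\max\{\eta,\sqrt{Gt}\}\qquad(2/N\le t\le1).\tag{B.4}$$

**The hard family.** Let $x$ be uniform on $[N]$. For $k\in\{0,\dots,N\}$, let $h_k(x)=1$ exactly when $x\le k$. Define

$$d_k(x)=|x-k-\tfrac12|+\tfrac12,\qquad\psi(d)=\tfrac12\wedge\sqrt{2Gd/N},\qquad M_k(x)=h_k(x)\psi(d_k(x)).$$

Given $k_1,\dots,k_m$, let $Q$ have conditionally independent labels with means $M_{k_j}(x)$. Let $P$ use the noiseless vector $(h_{k_j}(x))_j$ with probability $\eta$, and otherwise follow $Q$. Then $Q$ is a response contamination of $P$.

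Under $P$, the margin at distance $d$ is at least $\max\{\eta,\psi(d)\}$. By (B.4), this is at least $\varphi(1\wedge2d/N)$. The points with $2d/N<t$ have mass at most $t$, so $P$ has profile $\varphi$. For $\eta=0$, we have $P=Q$.

Draw the $k_j$ independently and uniformly. Let $o_j$ be the fraction of points in $(N/4,3N/4]$ at which $\hat h_j=1$. Let $f_j$ be the conditional mean of $o_j$ given the covariates and the $j$th label column. This function does not depend on $k_j$. Write $\mathbb E_k$ and $\operatorname{Var}_k$ for moments over a column with parameter $k$, at fixed covariates.

**Accuracy forces variance.** If $k_j\le N/8$, the margin on the middle interval is at least $1/2$, so $\mathcal R_j\ge o_j/4$. If $k_j\ge7N/8$, then $\mathcal R_j\ge(1-o_j)/4$. Each range has probability at least $1/8$.

Hence $m^{-1}\sum_j\mathbb E[o_j\mid k_j=k]$ is at most $1/4$ for some $k$ in the first range, and at least $3/4$ for some $k$ in the second. Therefore

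$$\frac12\le\frac1m\sum_j\sum_{k<N}\mathbb E\,\big|\mathbb E_{k+1}f_j-\mathbb E_kf_j\big|.\tag{B.5}$$

Let $\chi_k^2$ be the chi-square divergence of column law $k+1$ from column law $k$, at fixed covariates. Since $|M_k|\le1/2$,

$$1+\chi_k^2\le\prod_i\Big\{1+\tfrac43\big(M_{k+1}(x_i)-M_k(x_i)\big)^2\Big\}.$$

Also, because $(\psi(d+1)-\psi(d))^2\le G/(2Nd)$,

$$\mathbb E_x(M_{k+1}-M_k)^2\le\frac1N\Big\{4\psi(1)^2+2\sum_{d\le N}\big(\psi(d+1)-\psi(d)\big)^2\Big\}\le\frac{CG\log m}{N^2}.$$

Our assumption on $n$ makes $n$ times this bound small. So $\mathbb E\chi_k^2\le CnG\log m/N^2$.

Now $|\mathbb E_{k+1}f_j-\mathbb E_kf_j|\le\chi_k(\operatorname{Var}_kf_j)^{1/2}$. Apply Cauchy–Schwarz to (B.5) over $j$, $k$ and the covariates:

$$\frac14\le\frac{CnG\log m}{m}\sum_j\mathbb E\operatorname{Var}_{k_j}f_j.\tag{B.6}$$

**Privacy limits variance.** Fix $i$. Condition on all covariates, all $k_j$, and all label vectors except $y_i$. The coordinates of $y_i$ remain independent. Let $c_j=\operatorname{Cov}(o_j,y_{ij})$, $\mathbf c=(c_j)_j$, and

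$$Y=\sum_jc_jo_j(y_{ij}-\mathbb Ey_{ij}).$$

Then $\mathbb EY=\|\mathbf c\|_2^2$ and $|Y|\le2\sqrt m\|\mathbf c\|_2$.

Define $Y'$ by the same formula, but compute the $o_j$ from a dataset in which $y_i$ is replaced by an independent copy. Independence gives $\mathbb EY'^2\le\|\mathbf c\|_2^2$. Applying privacy for each value of $y_i$ and its copy,

$$\|\mathbf c\|_2^2\le e\,\mathbb E|Y'|+2\delta\sqrt m\|\mathbf c\|_2\le5\|\mathbf c\|_2.$$

Half the difference between the conditional means of $o_j$ at $y_{ij}=1$ and at $y_{ij}=-1$ equals $c_j/\operatorname{Var}(y_{ij})$. Its absolute value is at most $4|c_j|/3$. Averaging it over the other columns and their parameters gives the corresponding half-difference of $f_j$. Jensen's inequality yields

$$\sum_j\mathbb E\operatorname{Var}_if_j\le\tfrac{16}9\cdot25\le45.$$

By Efron–Stein, $\sum_j\mathbb E\operatorname{Var}_{k_j}f_j\le45n$. Substituting in (B.6) gives $1\le Cn^2\log m/\Psi^2$. This contradicts $n\le c\Psi/\log m$ when $c$ is small. $\square$

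### B.6 Technical Lemmas

**Lemma B.1.** *In the setting of Appendix B.2, fix the transcript through the choice of $j$, and let $q$ be the probability of a hit. For steps 3 and 4, $|\log L|\le4\beta$. Moreover, $\mathbb E(L-1)^2$ is at most $25\gamma^2q$ for step 3 and at most $2500\beta^2q$ for step 4.*

*Proof.* Let $\pi,\pi'$ be the distributions of step 2 under $D,D'$, and put $\omega=\pi'/\pi$. Then $e^{-2\beta}\le\omega\le e^{2\beta}$. Let $h,h',h''$ be independent draws from $\pi$, and let $H(h,h')$ indicate that $S(h,h')$ meets $X_0$. If $H(h,h')=0$, then $\omega(h)=\omega(h')$. Therefore

$$|\omega(h)-\omega(h')|\le5\beta H(h,h'),\qquad q=\mathbb E[a(h,h')H(h,h')].$$

Each value of $L$ is a weighted average of values of $\omega(h)$ or of $\omega(h)\omega(h')$. This proves the bound on $|\log L|$.

*Step 3.* Let $f,f'$ be the laws of $g$ under $D,D'$, and write $d=\mu(S(h,h'))$. The triangle inequality gives $|\log(\Pi_h/\Pi_{h'})|\le2\lambda d$. Hence $|\Pi_h-\Pi_{h'}|\le\lambda d\,(\Pi_h+\Pi_{h'})$. Since $\mathbb E\omega(h)=1$,

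$$f'-f=\tfrac12\,\mathbb E\big[(\omega(h)-\omega(h'))(\Pi_h-\Pi_{h'})\big].$$

Cauchy–Schwarz and $\mathbb E(\Pi_h+\Pi_{h'})=2f$ give, at each $g$,

$$\frac{(f'-f)^2}{f}\le\tfrac12\,\mathbb E\big[(\omega(h)-\omega(h'))^2\lambda^2d^2(\Pi_h+\Pi_{h'})\big].$$

Summing over $g$ bounds $\mathbb E(L-1)^2$ by $25\beta^2\lambda^2\mathbb E[Hd^2]=25\gamma^2q$.

*Step 4.* We claim that

$$a(h,h')H(h,h'')\le(aH)(h,h')+2(aH)(h,h'')+2(aH)(h',h'').$$

The only nontrivial case is $H(h,h'')=1$ and $H(h,h')=0$. Then $H(h',h'')=1$, and the claim follows because $\sqrt a$ satisfies the triangle inequality.

By Jensen's inequality and the claim,

$$\mathbb E\big[a(h,h')(\omega(h)-1)^2\big]\le\mathbb E\big[a(h,h')(\omega(h)-\omega(h''))^2\big]\le125\beta^2q.$$

Since $\omega\le2$, we have $(\omega(h)\omega(h')-1)^2\le8(\omega(h)-1)^2+2(\omega(h')-1)^2$. So the published pairs contribute

$$V=\mathbb E\big[a(h,h')(\omega(h)\omega(h')-1)^2\big]\le1250\beta^2q$$

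to $\mathbb E(L-1)^2$. The outcome "none" contributes

$$\frac{\big(\mathbb E[a(h,h')(\omega(h)\omega(h')-1)]\big)^2}{1-\mathbb Ea}\le\frac{\mathbb Ea}{1-\mathbb Ea}\,V\le V,$$

because $a\le K\le1/2$. $\square$

**Lemma B.2.** *Assume (5). Let $D$ be a possibly random dataset with between $3s/4$ and $2s$ records. If $\mathbb EW(D_{A_k})\le W_0$ for every $k$, then*

$$\mathbb E\max_j\frac{e_j(\hat h_j)-\min_he_j(h)}s\le C\alpha.$$

*Proof.* Draw all sparse vector noise in advance. Let $\mathcal E$ be the event that each noise variable is at most $8J\Lambda/\epsilon$ in absolute value. By (5), this is at most $\alpha s/2$. There are at most $(T+J)|\mathcal H|^2$ queries, so $\mathbb P(\mathcal E^c)\le\xi$. On $\mathcal E$, a positive answer implies $\nu(S)\ge4\alpha$, and a negative answer implies $\nu(S)\le6\alpha$.

*Calibration.* Consider the potential

$$\Phi=\sum_{x\in A}\nu(\{x\})\log\frac1{\mu(x)}.$$

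It is nonnegative and initially at most $2\log|\mathcal X|$. On $\mathcal E$, a doubling lowers it by at least $4\alpha\log2-2\alpha\ge\alpha/2$. Retiring $S$ lowers it by at least $\nu(A\setminus S)\mu(S)$.

It follows that the cutoff is never reached on $\mathcal E$. After every calibration,

$$\mu(S(h,h'))\le\alpha\quad\Longrightarrow\quad\nu(S(h,h'))\le6\alpha.\tag{B.7}$$

*Few records are retired.* In round $k$, let $S_k=S(h_1,h_2)$, $\mu_k=\mu(S_k)$ and $\nu_k=\nu(S_k)$. Let $R_k$ indicate retirement, and let $I_k$ indicate that $\mathcal E$ holds and $\nu(A_k)\ge1/2$.

Every retirement with $I_k=1$, except possibly the last, lowers $\Phi$ by at least $\mu_k/2$. Thus $\sum_kI_kR_k\mu_k\le4\log|\mathcal X|+1\le\Lambda$. Given the past, the sparse vector noise and $S_k$, the mean of $R_k$ is $K\mu_k^2$. Hence

$$\mathbb E\sum_kI_kK\mu_k^3\le\Lambda.$$

A draw from $\pi$ fails to be a near-minimizer on $D_{A_k}$ with probability at most $|\mathcal H|e^{-\Lambda}$. The index $j$ is uniform and independent of the past. Therefore $\mathbb E\nu_k^3\le W_0+16\xi\le2W_0$.

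By (B.1), $KTW_0\le C\alpha^4\Lambda^{-3}$. Hölder's inequality now gives

$$\mathbb E\sum_kI_kR_k\nu_k=\mathbb E\sum_kI_kK\mu_k^2\nu_k\le\Lambda^{2/3}(2KTW_0)^{1/3}\le C\alpha.$$

Let $\Delta\le2$ be the total retired $\nu$-mass. On $\mathcal E$, either $\sum_kI_kR_k\nu_k=\Delta$, or the active mass fell below $1/2$ and this sum is at least $1/4$. In both cases $\Delta\le8\sum_kI_kR_k\nu_k$. Hence $\mathbb E\Delta\le C\alpha$.

*The releases are accurate.* Except with probability $3\xi$, the following all hold:

- Every label is drawn.
- Every $h_0$ is a near-minimizer on the active records.
- Every release has $\mu(S(g,h_0))\le\alpha$, since one release violates this with probability at most $|\mathcal H|e^{-\lambda\alpha}$.

On $\mathcal E$, (B.7) then shows that $g$ and $h_0$ disagree on at most $6\alpha s$ active records. At most $s\Delta$ records are inactive. So every release for label $j$ satisfies

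$$e_j(g)-\min_he_j(h)\le\alpha stb+6\alpha s+s\Delta.$$

Taking expectations completes the proof. $\square$
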